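# Shift, Snap, Slide: A Short Proof of Expected Constant-Factor Optimality for Obstacle-Free Multi-Robot Path Planning with Random Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Rodriguez and Yu showed that equal-radius robots with uniformly random labels, moving between two dense arrangements in obstacle-free 2D or 3D space, can be routed in polynomial time with expected makespan and expected total distance within a constant factor of the expected optima. We give a short, self-contained proof. One straight move puts the robots on a lattice. The initial and goal configurations are then made to agree one coordinate at a time, each robot taking the first available value. The matching lower bound is Jensen's inequality. No grid routing algorithm, matching theorem, swap gadget or packing estimate is used. The proof also removes the density assumption and reduces the running time from $O(n^3)$ to $O(n^2)$.

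## I. Introduction

Labeled multi-robot path planning asks for simultaneous, collision-free motions that take each of $n$ robots to its own goal. We consider discs or balls in open space, a version known as CMPP. The main theorem of Han, Rodriguez and Yu [1, Theorem III.1] concerns dense arrangements with uniformly random labels. It says that a polynomial-time algorithm is constant-factor optimal in expectation for both makespan and total distance.

This paper makes two contributions. The first is a proof of that theorem from four lemmas, each with a proof of a few lines. The second is that the theorem holds for arbitrary arrangements, dense or not. Both come from letting robots choose their intermediate coordinates greedily, from the center outward. A robot then competes only with robots at least as central as itself, so its detour is proportional to its own distances from the two centroids. Convexity shows that these distances are unavoidable on average, up to a constant factor.

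**Related work.** The SEAR pipeline of [1] shifts and expands the robots, assigns them to a grid, and calls the recursive SplitAndGroup algorithm of Yu [2]. Later algorithms achieve constant-factor makespan on every grid instance [3], [4] and for sufficiently separated discs [3], [5], using substantially more machinery.

The simplest earlier route to the theorem that we know keeps the geometry and lower bound of [1] and replaces SplitAndGroup by Rubik tables [6]. The required shuffles are carried out on the highways of Guo and Yu [7] or, in 3D, of Guo, Feng and Yu [8]. This route decomposes a regular bipartite multigraph into perfect matchings. Section V compares it with ours.

Several of our ingredients have known sources:

- Shifting, expanding and rounding come from [1]. Synchronized straight moves are used in [5] and [9].
- Routing one coordinate at a time is classical for product networks [10]. Moving both configurations to a common one appears in work on moving coins [11].
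- That spare capacity lets a greedy choice replace matchings is Clos's argument for nonblocking networks [12]. A greedy row–column–row scheme is also used for atoms in [13].
- Our slide is a one-way variant of the highways of [7].

What we add is the center-outward order with its per-robot bound, the centroid lower bound that matches it, and the resulting short proof.

**Organization.** Section II fixes the model. Section III proves the lower bound and states the algorithm and the main theorem. Section IV verifies the algorithm. Section V compares the proof with earlier ones, and Section VI concludes.

## II. Problem Formulation

We use the model of [1]. There are $n\ge2$ balls of radius $r$ in $\mathbb R^k$, where $k\in\{2,3\}$, and no obstacles. (A single robot simply moves straight to its goal.) A *configuration* is an $n$-tuple of centers whose pairwise distances exceed $2r$. A *plan* is a continuous motion through configurations in which every robot has speed at most $1$. Plans can be concatenated and reversed.

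**Problem 1 (CMPP).** Given configurations $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$, find a plan from $X$ to $Y$.

The *makespan* $T$ of a plan is its duration, and its *total distance* $D$ is the sum of the $n$ path lengths. Their infima over all plans are $T^*$ and $D^*$. For expectations, we fix two unlabeled arrangements and label them independently and uniformly at random. Running times count operations on real numbers, including rounding.

As in [1], consider the smallest ball enclosing the robots of $X$ and the smallest enclosing those of $Y$. Let $r_b$ be the larger radius and $d$ the distance between the centers. The *density assumption* of [1] is that the robots of each arrangement fit in a box of volume $O(nr^k)$. We use it only in the supplementary Section IV-E.

We choose units so that $r=1/5$. Any $n$ distinct points of $\mathbb Z^k$ then form a configuration, which we call a *lattice configuration*.

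Let $\bar x$ and $\bar y$ be the centroids of $X$ and $Y$, and put
$$u_i=x_i-\bar x,\qquad v_i=y_i-\bar y,\qquad \delta=\|\bar x-\bar y\|.$$
We measure costs against
$$\Phi_T=\delta+\max_i\|u_i\|+\max_i\|v_i\|,\qquad \Phi_D=n\delta+\sum_i\|u_i\|+\sum_i\|v_i\|.$$
Neither quantity depends on the labels.

## III. Main Results

### A. Lower Bounds on Optimality

**Lemma III.1.** *For any two arrangements with uniformly random labels, $\mathbb E\,T^*\ge\Phi_T/5$ and $\mathbb E\,D^*\ge\Phi_D/5$.*

*Proof.* Let $N(Z)=\max_i\|z_i\|$ for makespan and $N(Z)=\sum_i\|z_i\|$ for total distance. In both cases $N$ is a norm, and every plan costs at least $N(X-Y)$. Put $\mu=\mathbb E\,N(X-Y)$.

The means of $X$ and $Y$ are $\bar X=(\bar x,\dots,\bar x)$ and $\bar Y=(\bar y,\dots,\bar y)$. Apply Jensen's inequality over $Y$, over $X$, and over both. Since the left sides below do not depend on the labels, we get
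$$N(X-\bar Y)\le\mu,\qquad N(\bar X-Y)\le\mu,\qquad N(\bar X-\bar Y)\le\mu.$$
The triangle inequality now gives
$$N(\bar X-\bar Y)+N(X-\bar X)+N(Y-\bar Y)\le\mu+2\mu+2\mu.$$
The left side is $\Phi_T$ or $\Phi_D$. ∎

### B. The Pipeline and Upper Bounds on Optimality

Place the origin at $\bar y$, so that $y_i=v_i$. The algorithm builds one plan from $X$ and another from $Y$ that end in the same configuration. Floors are taken coordinatewise.

> **Algorithm 1: Shift, Snap, Slide**
>
> 1. **Shift.** Translate $X$ rigidly to $(u_1,\dots,u_n)$.
> 2. **Snap.** In the first plan, move each $u_i$ straight to $a_i=\lfloor6u_i\rfloor$. In the second, move each $v_i$ straight to $b_i=\lfloor6v_i\rfloor$.
> 3. **Slide.** For $c=1,\dots,k$, choose integers $w_1,\dots,w_n$ greedily (Lemma IV.2). Move the $c$-th coordinate of both $a_i$ and $b_i$ to $w_i$ (Lemma IV.3).
> 4. Return the first plan followed by the reverse of the second.

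**Theorem III.1.** *For obstacle-free CMPP in dimension 2 or 3, with arbitrary initial and goal arrangements, Algorithm 1 computes a plan in $O(n^2)$ time. For every labeling,*
$$T=O(r_b+d),\qquad D=O\big(n(r_b+d)\big).$$
*For uniformly random labels,*
$$\mathbb E\,T=O(\mathbb E\,T^*),\qquad \mathbb E\,D=O(\mathbb E\,D^*).$$
*All implied constants are absolute.*

This contains Theorems III.1 and IV.1 of [1]. Its proof is completed in Section IV-D.

*Remark.* A remark in [1] also asserts a constant bound on the average of the ratio $T/T^*$. Section IV-E proves this under the density assumption, with one extra rule for instances in which every robot is already very near its goal.

## IV. The Pipeline in Detail

### A. Shift and Snap

The shift preserves all distances between robots and moves each robot by $\delta$.

In a *straight move* from $P$ to $Q$, robot $i$ is at $(1-t)p_i+tq_i$ as a common parameter $t$ runs from $0$ to $1$. The move can be executed in time $\max_i\|q_i-p_i\|$.

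**Lemma IV.1.** *For any configuration $(p_i)$, the straight move to $(\lfloor6p_i\rfloor)$ is collision-free. In particular, it ends in a lattice configuration. Robot $i$ travels at most $5\|p_i\|+2$.*

*Proof.* Fix $i\ne j$ and let $z=p_i-p_j$, so that $\|z\|>2/5$. Write $\lfloor6p_i\rfloor-\lfloor6p_j\rfloor=6z+\eta$. Every coordinate of $\eta$ lies in $(-1,1)$, so $\|\eta\|<2<5\|z\|$. At parameter $t$, the distance between the two robots is
$$\|(1+5t)z+t\eta\|\ \ge\ (1+5t)\|z\|-5t\|z\|\ =\ \|z\|.$$
The length bound holds because rounding moves a point by less than $2$. ∎

### B. Choosing a Common Coordinate

**Lemma IV.2.** *Let $A=(a_i)$ and $B=(b_i)$ be lattice configurations. Fix a coordinate $c$ and put $m_i=\max(|a_{ic}|,|b_{ic}|)$. In $O(n^2)$ time one can find integers $w_i\in[m_i,5m_i]$ such that $A$ and $B$ remain lattice configurations when every $a_{ic}$ and $b_{ic}$ is replaced by $w_i$.*

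*Proof.* Take the robots in order of nondecreasing $m_i$. Call an earlier robot $j$ a *rival* of $i$ if $a_j$ and $a_i$ lie on a common line parallel to axis $c$, or if $b_j$ and $b_i$ do.

On each of these two lines, robot $i$ and the corresponding rivals occupy distinct lattice points with $c$-th coordinates in $[-m_i,m_i]$. Hence $i$ has at most $2m_i+2m_i$ rivals. Let $w_i$ be the least integer $\ge m_i$ that no rival has chosen. Then $w_i\le5m_i$, and it is found in $O(n)$ time by marking the rivals' values among $m_i,\dots,m_i+n-1$.

Two points of $A$, or of $B$, could merge only if they share a line parallel to axis $c$. In that case one robot is a rival of the other, and their new coordinates differ. ∎

### C. Sliding

Since $w_i\ge m_i$, nobody has to move backward along the axis. It is therefore enough for each robot to pull aside when it arrives.

**Lemma IV.3.** *Let $e$ be a coordinate unit vector. Let $(p_i)$ and $(q_i)$ be lattice configurations with $q_i=p_i+\ell_ie$ and $\ell_i\ge0$. There is a plan between them with makespan $\max_i\ell_i+1$ in which robot $i$ travels $\ell_i+1$.*

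*Proof.* Let $f$ be another coordinate unit vector. All robots start together at unit speed. Robot $i$ goes straight to $q_i$, continues without pausing to $q_i+f/2$, and parks there. When all have parked, they translate together by $-f/2$.

The final translation is rigid. Before it, any two robots $i,j$ stay at distance at least $1/2>2r$, as follows.

- *They start on different lines parallel to $e$.* They initially differ by at least $1$ in some coordinate perpendicular to $e$. For each robot, that coordinate increases by an amount in $[0,1/2]$.
- *They start on the same line and neither has parked.* The coordinate sum of each grows at rate $1$. Their difference is thus $\alpha e+\beta f$ with $\alpha+\beta$ a fixed nonzero integer, and has length at least $1/\sqrt2$.
- *They start on the same line and one, say $i$, has parked.* If $j$ is still on the line, it is at least $1/2$ from $i$. Otherwise $j$ is on the segment from $q_j$ to $q_j+f/2$, which is at least $1$ from $i$ because $q_j\ne q_i$. ∎

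### D. Performance Analysis

**Theorem IV.1.** *On every obstacle-free CMPP instance in dimension 2 or 3, Algorithm 1 returns in $O(n^2)$ time a plan with $T=O(\Phi_T)$ and $D=O(\Phi_D)$.*

*Proof.* Lemmas IV.1–IV.3 show that both partial plans are collision-free and give the running time. Round $c$ makes $a_i$ and $b_i$ agree in coordinate $c$ and leaves their other coordinates unchanged. The two plans therefore end in the same configuration.

Put $s_i=\|u_i\|+\|v_i\|$. At the start of round $c$, the $c$-th coordinates still have their snapped values, so $m_i\le6s_i+1$. Both slides in that round have $0\le\ell_i\le6m_i$.

After the shift, the returned plan has $2k+2\le8$ stages: two snaps and $2k$ slides. In each stage robot $i$ travels at most $36s_i+7$, and the stage lasts as long as its longest path. Hence
$$T\le\delta+8\big(36\max_i s_i+7\big),\qquad D\le n\delta+8\Big(36\sum_i s_i+7n\Big).$$
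For $i\ne j$ we have $s_i+s_j\ge\|u_i-u_j\|+\|v_i-v_j\|>4r$. Averaging over pairs gives
$$\frac1n\sum_i s_i>2r=\frac25,\tag{1}$$
which absorbs the additive terms $7$ and $7n$. ∎

*Proof of Theorem III.1.* The bounds in expectation follow from Theorem IV.1 and Lemma III.1. Each centroid lies in the corresponding enclosing ball, so $\|u_i\|,\|v_i\|\le2r_b$ and $\delta\le d+2r_b$. Thus $\Phi_D/n\le\Phi_T\le d+6r_b$, which gives the bounds for every labeling. ∎

*Remark (footprint).* As in [1], a constant-factor enlargement of the footprint suffices. Suppose the box $\prod_c[-h_c,h_c]$ contains the robots in both the shifted initial configuration and the goal configuration. In round $c$ we have $m_i\le6(h_c-r)+1=6h_c-1/5$. Including the side steps, the $c$-th coordinate of a center never exceeds $30h_c-1/2$ in absolute value after the shift. The robots therefore stay in that box dilated by $30$.

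### E. Extension to the Average Makespan Ratio

This subsection is not needed for Theorem III.1. Let $\Delta=\max_i\|x_i-y_i\|$, so that $T^*\ge\Delta$. A single labeling with tiny $\Delta$ can make the average of $T/T^*$ arbitrarily large for an algorithm that always expands by a fixed factor. We therefore add a rule.

> If $\Delta<r$, put $\varepsilon=\Delta/r$ and return the three straight moves $X\to(1+\varepsilon)X\to(1+\varepsilon)Y\to Y$.

**Theorem IV.2.** *With this rule, the bounds of Theorem III.1 still hold. If the labels are uniformly random and the density assumption holds, then also $\mathbb E[T/T^*]=O(1)$. Here $0/0$ is read as $1$, and the constant depends only on the density constant.*

*Proof.* The rule's first and last moves are dilations by factors of at least $1$, so they are collision-free. During the middle move, the difference of robots $i$ and $j$ is $(1+\varepsilon)z$, with $z$ on the segment from $x_i-x_j$ to $y_i-y_j$. This segment has length at most $2\Delta$, so $z$ is within $\Delta$ of an endpoint. Hence
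$$(1+\varepsilon)\|z\|>(1+\varepsilon)(2-\varepsilon)r\ge2r.$$
By (1), the rule gives $T\le\varepsilon\Phi_T+2\Delta\le2\varepsilon\Phi_T$, and likewise $D\le2\varepsilon\Phi_D$. This proves the first claim.

Let $L$ be the larger diameter of the two sets of centers. Since $\delta\le\Delta$, we have $\Phi_T\le\Delta+2L$. Whether or not the rule applies,
$$T/T^*=O\big(1+L/\max(\Delta,r)\big).$$
A box that contains a robot has all sides at least $2r$, so the density assumption gives $L=O(nr)$. The ratio is therefore always $O(n)$, and it is $O(1)$ when $\Delta\ge L/4$. It remains to show that $\Pr[\Delta<L/4]\le1/n$.

By symmetry, suppose two goals are at distance $L$. The open balls of radius $L/2$ about them are disjoint, so one of these balls, centered at a goal $y$, contains at most $n/2$ goals. Let $h$ be the number of starts at distance less than $L/4$ from $y$. If $\Delta<L/4$, then one of these starts is assigned to $y$, and the other $h-1$ are assigned to goals in that ball. Revealing these assignments one at a time bounds the probability by $(h/n)\,2^{-(h-1)}\le1/n$. ∎

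### F. Generalization to Higher Dimensions

Apart from constants, $k\le3$ was used only to bound the rounding error in Lemma IV.1. In general that error is less than $\sqrt k$, and $\sqrt k\le\frac25(3k-1)$ for $k\ge2$. Replacing the factor $6$ by $3k$ therefore proves Theorem III.1 for every fixed $k\ge2$, with constants depending on $k$.

## V. Comparison with Earlier Proofs

The table lists what each route to the main theorem has to establish.

| Step | SEAR [1], [2] | SEAR with Rubik tables [6]–[8] | This paper |
|---|---|---|---|
| Reaching a grid | Separate geometric arguments for expansion and assignment | As in SEAR | One triangle inequality |
| Global routing | Recursive splitting and grouping | Virtual robots and repeated perfect matchings, by Hall's theorem | First available integer |
| Local motion | Swap gadgets | Two-way highways in $3\times3$ cells | Move forward and pull aside |
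| Lower bound | Packing estimate using density, then counting over labelings | As in SEAR | Jensen's inequality |

Both earlier routes bound the total distance by $n$ times the makespan, and so need the lower bound $\Omega(nr_b)$. That bound is false without density. For example, let both arrangements consist of the same tight cluster of $n-1$ robots and one outlier at distance $R\ge n^2$. Then $nr_b=\Theta(nR)$, while $D^*=O(\Phi_D)=O(R)$. The per-robot bound $w_i\le5m_i$ is what lets us drop both the assumption and the packing estimate.

The earlier algorithms have advantages that ours lacks. SEAR expands planar configurations by a factor of about $2.3$, against our footprint factor of $30$. The algorithms of [7] and [8] achieve far smaller makespan constants on random grid instances. We have not optimized constants or run experiments.

## VI. Conclusion

For randomly labeled equal-radius robots in open space, expected constant-factor optimality follows from rounding, a greedy choice made from the center outward, and convexity. The argument is the same in two and three dimensions and needs no density assumption. As in [1], the optimality guarantee is an average over labelings, and we do not claim a constant approximation ratio for each individual instance.
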